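# Approximating the Kemeny cost and certifying the distance to a consensus in time $2^{\tilde O(1/\varepsilon)}\,\mathrm{poly}(n,N)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiao, Korba and Sibony asked for a tractable bound on the distance between a given ranking and the Kemeny consensuses of a dataset. We study the time needed to obtain a bound that is as sharp as the stability of the dataset allows. Call a ranking an *$\varepsilon$-consensus* if it becomes an exact Kemeny consensus once it is added to the dataset with relative weight $\varepsilon$. For any $N$ full rankings of $n$ items, we compute one deterministically in time $2^{\tilde O(1/\varepsilon)}\mathrm{poly}(n,N)$. Two results follow with the same running time. The first is an upper bound on the distance from any ranking to every Kemeny consensus, which is at most twice the distance from that ranking to some $\varepsilon$-consensus. The second is a $(1+\varepsilon)$-approximation of the Kemeny cost, for which the best published exponent we know of is $\tilde O(\varepsilon^{-6})$. Under the Exponential Time Hypothesis, our exponent is optimal for all three tasks up to logarithmic factors. The proof rests on a Euclidean factorization of the mean Kemeny embedding.

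## 1. Introduction

How much computation does it take to know where a Kemeny consensus lies? Kemeny's rule (Kemeny, 1959) summarizes a collection of rankings by a ranking at minimal total Kendall's tau distance from them. Computing it is NP-hard (Bartholdi et al., 1989), even for three rankings (Peters, 2026). One therefore uses another procedure, and would like to know how far its output is from a consensus.

Jiao et al. (2016) raised this question and gave a geometric answer. They embed a ranking and a dataset in a Euclidean space, and bound the distance by $\binom n2\sin^2\theta$ when the angle $\theta$ between the two embeddings is acute. Their bound needs no statistical model and is very fast to compute. It can however be of order $n^2$ when the ranking is the unique consensus by a wide margin.

In this paper we ask for a bound that is large only for a good reason, namely that a small perturbation of the dataset has a distant consensus. We show that for perturbations of relative size $\varepsilon$, such a bound can be computed on every dataset of full rankings in time $2^{\tilde O(1/\varepsilon)}\mathrm{poly}(n,N)$. Here $\tilde O$ hides powers of $\log(2/\varepsilon)$. We also show that under the Exponential Time Hypothesis (ETH), the exponent cannot be improved by more than such factors.

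The same analysis determines, in the same sense, the dependence on $\varepsilon$ of approximation schemes for the Kemeny cost. The scheme of Kenyon-Mathieu & Schudy (2007), in its improved randomized form (Schudy, 2010), has exponent $\tilde O(\varepsilon^{-6})$. Ours is deterministic and has exponent $\tilde O(\varepsilon^{-1})$.

This exponent is below the $\varepsilon^{-2}$ samples needed to estimate an average to precision $\varepsilon$. The reason is geometric. The mean embedding of a dataset is close to a bilinear form evaluated on short vectors, and this lets us pay only for the *square* of the sampling error.

Section 2 states the problem and Section 3 develops the geometry. The results are presented in Section 4, and the main one is proved in Section 5. Section 6 proves the lower bound. Section 7 treats arbitrary pairwise comparisons, for which we obtain the exponent $\tilde O(\varepsilon^{-2})$.

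## 2. Controlling the distance up to a perturbation of the dataset

Let $[n]=\{1,\dots,n\}$. A ranking is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(u)$ is the rank of item $u$. The Kendall's tau distance $d(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. For a dataset $\mathcal D_N=(\sigma_1,\dots,\sigma_N)$, the cost of $\sigma$ is
$$c(\sigma)=\frac1N\sum_{t=1}^N d(\sigma,\sigma_t),$$
and the Kemeny consensuses are the minimizers of $c$.

**Definition 1** ($\varepsilon$-consensus). A ranking $\sigma$ is an $\varepsilon$-consensus if
$$c(\sigma)-c(\tau)\le\varepsilon\,d(\sigma,\tau)\qquad\text{for all }\tau\in\mathfrak S_n .$$
We write $\mathcal K_\varepsilon$ for the set of $\varepsilon$-consensuses, and $R_\varepsilon(\sigma)=\max_{\tau\in\mathcal K_\varepsilon}d(\sigma,\tau)$.

Thus $\mathcal K_0$ is the set of Kemeny consensuses, and $R_0(\sigma)$ is the quantity bounded by Jiao et al. (2016).

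**Proposition 1** (Background results).

1. *If $\varepsilon N$ is an integer, then $\sigma\in\mathcal K_\varepsilon$ if and only if $\sigma$ is a Kemeny consensus of a dataset obtained by adding at most $\varepsilon N$ rankings to $\mathcal D_N$.*
2. *If $\varepsilon<1$ and $\sigma\in\mathcal K_\varepsilon$, then $c(\sigma)\le\frac{1+\varepsilon}{1-\varepsilon}\min c$.*

*Proof.* By the triangle inequality, one added ranking lowers the difference between the total costs of $\sigma$ and $\tau$ by at most $d(\sigma,\tau)$. A copy of $\sigma$ lowers it by exactly this amount for every $\tau$. This proves the first claim. For the second, take $\tau\in\mathcal K_0$ in Definition 1 and use $d(\sigma,\tau)\le c(\sigma)+c(\tau)$. ∎

The closest earlier contributions fall into three groups.

- **Approximation schemes.** Exhaustive sampling and related methods give additive approximations for dense problems (Arora et al., 1999; Frieze & Kannan, 1999). Kenyon-Mathieu & Schudy (2007) obtain a multiplicative one by combining moves of single items with additive approximation on intervals of the ranking. We use the same two kinds of steps.
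- **Information on the consensus computed from the dataset.** Besides the angle bound, Karpinski & Schudy (2010) localize each item when the optimal cost is small. Phung & Hamel (2026) derive instance-specific guarantees from order constraints.
- **Stability.** Definition 1 is the condition in Ekeland's variational principle (Ekeland, 1974). It is also a form of the certified solutions of Makarychev & Makarychev (2020), which build on Bilu & Linial (2012). Goibert et al. (2023) study how far contamination can move a Kemeny consensus.

Recognizing a consensus is coNP-complete (Fitzsimmons & Hemaspaandra, 2021), and so is deciding whether $R_0(\sigma)=0$ (Madarasi, 2026). Unless P = NP, no polynomial-time bound is therefore always within a multiplicative factor of $R_0(\sigma)$. This suggests the following formulation.

**The Problem.** *Given $\mathcal D_N$, $\sigma$ and $\varepsilon>0$, how much time does it take to compute an integer $k$ such that $R_0(\sigma)\le k\le 2R_\varepsilon(\sigma)$?*

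## 3. Geometric analysis of the mean embedding

We write the mean Kemeny embedding of $\mathcal D_N$ as the antisymmetric matrix
$$A_{uv}=\frac1N\sum_{t=1}^N\operatorname{sign}\big(\sigma_t(v)-\sigma_t(u)\big),$$
with $\operatorname{sign}(0)=0$. The *gain* of $\tau$ over a reference ranking $\sigma$ is
$$G(\tau):=c(\sigma)-c(\tau)=\sum_{\sigma(u)<\sigma(v),\ \tau(u)>\tau(v)}A_{vu}.\tag{1}$$

Let $L=2^h$ with $h\ge1$. The *coarsening* of a ranking $\pi\in\mathfrak S_n$ gives item $u$ the label $\bar\pi(u)=\lceil L\pi(u)/n\rceil\in[L]$. Each label is used at most $\lceil n/L\rceil$ times, so at most $n^2/(2L)$ unordered pairs share a label.

Let $\mathcal T$ be the set of the $L-1$ dyadic intervals of $[L]$ that have at least two elements. Write $J^-$ and $J^+$ for the left and right halves of $J\in\mathcal T$. Each label lies in $h$ members of $\mathcal T$, and we have the standard identity
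$$\mathbb I\{i>j\}=\sum_{J\in\mathcal T}\mathbb I\{i\in J^+\}\,\mathbb I\{j\in J^-\}.\tag{2}$$

**Definition 2** (Item embedding). Let $\mathcal H=\mathbb R^{[N]\times\mathcal T\times\{-,+\}}$, where $\|z\|^2$ is $1/N$ times the sum of the squared coordinates of $z$. Define $\psi_u\in\mathcal H$ and a bilinear form $\Omega$ by
$$\psi_u(t,J,\pm)=\mathbb I\{\bar\sigma_t(u)\in J^\pm\},$$
$$\Omega(z,z')=\frac1N\sum_{t,J}\big(z(t,J,+)z'(t,J,-)-z(t,J,-)z'(t,J,+)\big).$$

**Lemma 1** (Factorization). *One has $\|\psi_u\|^2=h$ and $|\Omega(z,z')|\le\|z\|\|z'\|$. The numbers $\bar A_{vu}:=\Omega(\psi_u,\psi_v)$ satisfy $\sum_{u<v}|A_{vu}-\bar A_{vu}|\le n^2/(2L)$.*

*Proof.* For each $t$, exactly $h$ coordinates of $\psi_u$ equal 1. The bound on $\Omega$ is the Cauchy–Schwarz inequality. By (2), $\bar A_{vu}=\frac1N\sum_t\operatorname{sign}(\bar\sigma_t(u)-\bar\sigma_t(v))$. The $t$-th sign differs from the one in $A_{vu}$ only if $\bar\sigma_t(u)=\bar\sigma_t(v)$, and then by 1. ∎

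The norm of $\psi_u$ depends on neither $n$ nor $N$. Sums of such vectors can be compressed by Maurey's argument (Pisier, 1981).

**Lemma 2** (Maurey). *Let $z=\sum_iz_i$ in a Euclidean space, let $T=\sum_i\|z_i\|>0$ and let $s\ge1$. There are nonzero terms $z_{i_1},\dots,z_{i_s}$ such that*
$$\Big\|z-\frac Ts\sum_{l=1}^s\frac{z_{i_l}}{\|z_{i_l}\|}\Big\|^2\le\frac{T^2}s .$$

*Proof.* Draw the indices independently with probabilities $\|z_i\|/T$. Each vector $Tz_{i_l}/\|z_{i_l}\|$ has mean $z$ and norm $T$, so the inequality holds in expectation. ∎

Now let $\hat X,\hat Y$ be guesses for two vectors $X,Y$, and set
$$\Phi(X,Y)=\Omega(\hat X,Y)+\Omega(X,\hat Y)-\Omega(\hat X,\hat Y)-\tfrac12\|X-\hat X\|^2-\tfrac12\|Y-\hat Y\|^2 .$$
This function is concave in $(X,Y)$. Its first three terms add up to $\Omega(X,Y)-\Omega(X-\hat X,Y-\hat Y)$, hence
$$0\le\Omega(X,Y)-\Phi(X,Y)\le\|X-\hat X\|^2+\|Y-\hat Y\|^2.\tag{3}$$

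So $\Phi$ is a lower bound whatever the guesses are, and good guesses with $s$ terms lose an amount of order $1/s$ rather than $1/\sqrt s$. A similar effect is used in sampling algorithms for $k$-means (Inaba et al., 1994). The main work below is to make this loss proportional to $d(\sigma,\tau)$ instead of $n^2$, at only a logarithmic price in the exponent.

## 4. Main results

**Theorem 1.** *There is a deterministic algorithm that, given any dataset $\mathcal D_N\in\mathfrak S_n^N$ and any $\varepsilon\in(0,1]$, computes an $\varepsilon$-consensus in time*
$$2^{O(\varepsilon^{-1}\log^6(2/\varepsilon))}\,(nN)^{O(1)}.\tag{4}$$

The proof is given in Section 5. Applying the theorem with $\varepsilon/3$ and using Proposition 1 gives an approximation scheme.

**Corollary 1.** *For any dataset of full rankings, a ranking of cost at most $(1+\varepsilon)\min c$ can be computed deterministically in time (4).*

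To control the distance from a ranking $\sigma$, we push the dataset slightly away from $\sigma$ and observe where the consensus goes.

**Method 1.** Let $\sigma\in\mathfrak S_n$ and $\varepsilon,\lambda\in(0,1]$, and put $q=\lceil2/\varepsilon\rceil$.

1. Form the dataset made of $q$ copies of $\mathcal D_N$ and $N$ copies of the reverse of $\sigma$.
2. Compute a $\frac{\lambda}{3(q+1)}$-consensus $\tau$ of this dataset.
3. Return $\tau$ and $k=\lfloor(1+\lambda)\,d(\sigma,\tau)\rfloor$.

**Theorem 2.** *For any dataset of full rankings and any $\sigma$, Method 1 runs in time (4) with $\lambda\varepsilon$ in place of $\varepsilon$. Its output satisfies $\tau\in\mathcal K_\varepsilon$ and*
$$R_0(\sigma)\le k\le(1+\lambda)R_\varepsilon(\sigma).$$

*Proof.* The running time follows from Theorem 1. In the new dataset, the cost of $\pi$ is $\big(q\,c(\pi)+\binom n2-d(\sigma,\pi)\big)/(q+1)$. Hence, for all $\pi$,
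$$q\big(c(\tau)-c(\pi)\big)+d(\sigma,\pi)-d(\sigma,\tau)\le\tfrac\lambda3\,d(\tau,\pi).$$
The triangle inequality gives $c(\tau)-c(\pi)\le\frac2q\,d(\tau,\pi)$. So $\tau\in\mathcal K_\varepsilon$, and $k\le(1+\lambda)R_\varepsilon(\sigma)$.

If $\pi\in\mathcal K_0$, the first term of the display is nonnegative. With $d(\tau,\pi)\le d(\sigma,\tau)+d(\sigma,\pi)$ we obtain
$$d(\sigma,\pi)\le\frac{1+\lambda/3}{1-\lambda/3}\,d(\sigma,\tau)\le(1+\lambda)\,d(\sigma,\tau).\qquad∎$$

The choice $\lambda=1$ solves the Problem in time (4). In particular, if $\sigma$ is the only $\varepsilon$-consensus, the method returns $k=0$ and so proves that $\sigma$ is the unique Kemeny consensus.

**Example 1.** Let $n$ be even. Take two copies of $\sigma$ and one ranking that exchanges the top and bottom halves of $\sigma$. The margins in favor of $\sigma$ are 1 within each half and $1/3$ between the halves. Then $\cos^2\theta\to4/5$, and the angle bound is about $\frac15\binom n2$. Method 1 returns $k=0$ for every $\varepsilon<1/3$.

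The next result shows that the exponent in (4) is essentially the right one.

**Theorem 3.** *Assume ETH. There is a constant $a$ such that no deterministic algorithm performs any of the following tasks in time $2^{O(\varepsilon^{-1}/\log^a(2/\varepsilon))}(nN)^{O(1)}$, even on datasets with a bounded number of distinct rankings:*

1. *computing an $\varepsilon$-consensus;*
2. *computing a ranking of cost at most $(1+\varepsilon)\min c$;*
3. *given $\sigma$, computing an integer $k\ge R_0(\sigma)$ that equals $0$ whenever $R_\varepsilon(\sigma)=0$.*

## 5. Proof of Theorem 1

The algorithm is a local search. We may assume that $1/\varepsilon$ is an integer. Throughout the section, the items are named so that the current ranking $\sigma$ is the identity. A *window* is a set of consecutive items.

### 5.1. Reduction to windows

The expansion in the first step of the next proof is in the spirit of Kenyon-Mathieu & Schudy (2007). The second step uses the standard device of a ball with an exponentially distributed radius.

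**Lemma 3.** *Let $\gamma=\varepsilon/12$ and $\eta=2^{-22}\varepsilon^3$. If $\sigma$ is not an $\varepsilon$-consensus, then one of the following holds.*

- *Moving a single item to another position has positive gain.*
- *Some ranking $\tau'$ that permutes only a window of $m$ items satisfies $G(\tau')>\gamma\,d(\sigma,\tau')+\eta m^2$.*

*Proof.* Let $\tau$ satisfy $G(\tau)>\varepsilon\,d(\sigma,\tau)$.

*Step 1: expansion of the gain.* Call $v$ *moved* if $\tau(v)\ne v$. For a moved item, set $p_v=\tau(v)-\frac13\operatorname{sign}(\tau(v)-v)$. Let $I_v$ be the closed interval with endpoints $v$ and $p_v$, and let $\ell_v\ge2/3$ be its length. All these endpoints are distinct.

For a set $W$ of moved items, let $M(W)=\sum_{v\in W}\ell_v$. Let $\tau_W$ be the ranking obtained by placing each $v\in W$ at $p_v$ and every other item $v$ at $v$. When $W$ contains all the moved items, $\tau_W=\tau$. In that case $M(W)\le2d(\sigma,\tau)$, by the inequality $\sum_v|\tau(v)-v|\le2d(\sigma,\tau)$ of Diaconis & Graham (1977).

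A pair is reversed by $\tau_W$ only if one of its items $v$ is in $W$ and $I_v$ contains the old or new position of the other. Besides its endpoints, $I_v$ contains at most $\ell_v$ integers and at most $\ell_v+\frac13$ points $p_u$. Therefore
$$d(\sigma,\tau_W)\le3M(W).\tag{5}$$

Say that two intervals *cross* if each contains exactly one endpoint of the other. By (1), $G(\tau_W)$ is a polynomial of degree at most two in the indicators $\mathbb I\{v\in W\}$, with no constant term. The coefficient of a pair $u<v$ is
$$A_{vu}\big(\mathbb I\{p_u>p_v\}-\mathbb I\{u>p_v\}-\mathbb I\{p_u>v\}\big)=\pm A_{vu}\big(\mathbb I\{p_v\in I_u\}-\mathbb I\{v\in I_u\}\big).$$
It has modulus at most 1, and it vanishes unless $I_u$ and $I_v$ cross. For any partition of the moved items into classes $W$, it follows that
$$G(\tau)\le\sum_WG(\tau_W)+\#\{\text{crossing pairs in different classes}\}.\tag{6}$$

*Step 2: extraction of one class.* Let $F$ be a nonempty set of moved items. For $W\subseteq F$, let $\chi(W)$ be the number of crossing pairs between $W$ and $F\setminus W$. We claim that some nonempty $W\subseteq F$ satisfies one of two conditions:

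- $|W|=1$ and $\chi(W)\le\frac\varepsilon4M(W)$;
- $\tau_W$ permutes only a window of $m$ items, and $\chi(W)+\eta m^2\le\frac\varepsilon4M(W)$.

Let $\Delta$ be the largest number of intervals of $F$ that contain a common point, and let $x_0$ be such a point. Each interval crosses at most $2\Delta$ intervals of $F$. Put $\Lambda=32\Delta/\varepsilon$. If some $v\in F$ has $\ell_v\ge\Lambda$, then $W=\{v\}$ satisfies the first condition.

Otherwise, let $\rho=\Lambda(1+E)$, where $E$ is a standard exponential variable. Let $W$ consist of the items of $F$ whose interval lies in $[x_0-\rho,x_0+\rho]$. It contains the $\Delta$ intervals through $x_0$. Their integer endpoints are distinct, so
$$M(W)\ge\max\big(2/3,\lfloor\Delta^2/4\rfloor\big)\ge\Delta^2/8 .$$

Say that $I_v$ is *cut* if it meets $[x_0-\rho,x_0+\rho]$ without lying in it. Since $\mathbb P(\rho\ge r)\le e^{\ell/\Lambda}\,\mathbb P(\rho\ge r+\ell)$ for all $r,\ell\ge0$, each $v\in F$ satisfies
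$$\mathbb P(I_v\text{ is cut})\le(e^{\ell_v/\Lambda}-1)\,\mathbb P(v\in W)\le\frac{2\ell_v}\Lambda\,\mathbb P(v\in W).$$
Every pair counted by $\chi(W)$ contains a cut interval. Hence $\mathbb E\chi(W)\le\frac{4\Delta}\Lambda\mathbb EM(W)=\frac\varepsilon8\mathbb EM(W)$.

The ranking $\tau_W$ permutes only the $m\le3\rho$ items that lie in the segment. Moreover,
$$\eta\,\mathbb Em^2\le45\,\eta\Lambda^2\le\frac\varepsilon8\cdot\frac{\Delta^2}8\le\frac\varepsilon8\,\mathbb EM(W).$$
The second condition thus holds in expectation, and so it holds for some $\rho$.

*Step 3: conclusion.* Start from the set of all moved items and remove classes one at a time by Step 2. By (6),
$$\sum_W\big(G(\tau_W)+\chi(W)\big)\ge G(\tau)>\frac\varepsilon2\sum_WM(W).$$
Some class therefore has $G(\tau_W)+\chi(W)>\frac\varepsilon2M(W)$. Under the first condition this gives $G(\tau_W)>0$. Under the second it gives $G(\tau_W)>\frac\varepsilon4M(W)+\eta m^2$, and (5) ends the proof. ∎

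It remains to optimize inside a window. The gain of a permutation of the window depends only on the dataset restricted to it, so the following statement suffices.

**Proposition 2.** *Let $0<\eta\le\gamma\le1/2$. Given $N$ rankings of $m$ items, one can compute deterministically, in time $2^{O(\gamma^{-1}\log^6(1/\eta))}(mN)^{O(1)}$, a ranking $\pi$ such that*
$$G(\pi)\ge\max_{\tau\in\mathfrak S_m}\big(G(\tau)-\gamma\,d(\sigma,\tau)\big)-\eta m^2 .$$

The small parameter $\eta$ enters the exponent only through its logarithm. Sections 5.2 to 5.4 prove this proposition.

### 5.2. Labelings and cuts

We apply Section 3 to the $m$ items, with a power of two $L=2^h\ge1/\gamma$ to be fixed later. A *labeling* is a vector $x\in[L]^m$. A *fractional labeling* $y$ gives each item $u$ a probability vector $y_u$ on $[L]$. Labelings are identified with the fractional labelings made of point masses.

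Each $B\in\mathcal T$ defines a cut between $U_B=\{u:\bar\sigma(u)\in B^-\}$ and $V_B=\{v:\bar\sigma(v)\in B^+\}$. Set
$$Q_B(y)=\sum_{u\in U_B,\ v\in V_B}\bar A_{vu}\sum_{i>j}y_u(i)\,y_v(j),\qquad Q=\sum_{B\in\mathcal T}Q_B .$$
For a labeling $x$, let $\operatorname{inv}_B(x)$ be the number of pairs $(u,v)\in U_B\times V_B$ with $x_u>x_v$, and let $\operatorname{inv}=\sum_B\operatorname{inv}_B$. Let $\pi_x$ sort the items by label, with ties broken by $\sigma$.

Every pair with $\bar\sigma(u)<\bar\sigma(v)$ belongs to exactly one cut. Lemma 1 and the bound on pairs that share a label therefore give
$$G(\pi_x)\ge Q(x)-\frac{m^2}L,\qquad Q(\bar\tau)\ge G(\tau)-\frac{2m^2}L,\qquad\operatorname{inv}(\bar\tau)\le d(\sigma,\tau).\tag{7}$$

We also need short lists of items, which we call *pools*. Let $P=L^6$.

- If $m\le P$, there is a single pool, which lists every item once. We set $\omega=1$.
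- If $m>P$, take a prime $p\in[m,2m]$ and identify $\mathbb Z_p$ with $[p]$. For each $(\alpha,\beta)\in\mathbb Z_p^2$, a pool lists the residues $\alpha+\beta i$ for $i\in[P]$, omitting those larger than $m$. We set $\omega=p/P$.

There are $O(m^2)$ pools, and $\omega$ times the length of a pool is at most $2m$. Let $z_1,\dots,z_m$ be Euclidean vectors of norm at most $Z$. By pairwise independence, a uniformly random pool satisfies
$$\mathbb E\Big[\omega\sum_{u\in\text{pool}}z_u\Big]=\sum_uz_u,\qquad\mathbb E\Big\|\omega\sum_{u\in\text{pool}}z_u-\sum_uz_u\Big\|^2\le\frac{4m^2Z^2}{L^6}.\tag{8}$$

### 5.3. Concave lower bounds for one cut

Call a function of $y$ *simple* if it is an affine function minus a sum of maxima of affine functions, with a rational description of size polynomial in $m$, $N$ and $L$. A *system of size $\Gamma$* gives, for each $B\in\mathcal T$, a nonempty family $\mathcal F_B$ of at most $\Gamma$ simple functions of $(y_u)_{u\in U_B\cup V_B}$. Each of them must be at most $Q_B$ on all fractional labelings.

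**Lemma 4.** *One can construct $O(m^2)$ systems of size $\Gamma=2^{O(h^5/\gamma)}$, in time $\Gamma\,(mNL)^{O(1)}$, such that for every labeling $x$ one of them satisfies*
$$\sum_{B\in\mathcal T}\max_{f\in\mathcal F_B}f(x)\ \ge\ Q(x)-\gamma\operatorname{inv}(x)-O(m^2/L).$$

*Proof.* There is one system for each pool. Let $s=\lceil C_0h^4/\gamma\rceil$, where $C_0$ is a large absolute constant. Fix $B\in\mathcal T$.

*Step 1: the family $\mathcal F_B$.* A *weight* is a nondecreasing function $w$ from $[L-1]$ to the powers of two in $[1/(2L),2L]$. There are at most $L^{2h+3}$ weights. For $J\in\mathcal T$ write $w_J=w(\max J^-)$.

We work in the orthogonal direct sum $\mathcal H^{\mathcal T}$ and extend $\Omega$ to it by summing over the components. The bound $|\Omega(z,z')|\le\|z\|\|z'\|$ still holds, and so does (3). For $u\in U_B$, $v\in V_B$ and $j\in[L]$, define
$$\xi_{u,j}=\big(w_J\,\mathbb I\{j\in J^+\}\,\psi_u\big)_{J\in\mathcal T},\qquad\xi_{v,j}=\big(w_J^{-1}\,\mathbb I\{j\in J^-\}\,\psi_v\big)_{J\in\mathcal T}.$$
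Each of these vectors is zero or has norm in $[1/(2L),2L^2]$. Put
$$X(y)=\sum_{u\in U_B}\sum_jy_u(j)\,\xi_{u,j},\qquad Y(y)=\sum_{v\in V_B}\sum_jy_v(j)\,\xi_{v,j}.$$
By (2), $Q_B(y)=\Omega(X(y),Y(y))$ for every weight.

A *guess* is a linear combination of at most $s$ vectors $\xi_{u,j}$ with $u$ in the pool, whose coefficients are multiples of $m/(sL^3)$ in $[0,8mL^3]$. A weight and two guesses $\hat X,\hat Y$ define the function $\Phi(X(y),Y(y))$, which is at most $Q_B(y)$ by (3).

We make this function simple as follows. Each coordinate of $X(y)$ or $Y(y)$ is a constant times a linear form $\zeta(y)\in[0,m]$ that takes integer values on labelings. In the two squared norms in $\Phi$, replace each square by its linear interpolation between consecutive integer values of $\zeta$. The interpolation is a maximum of $m$ affine functions. It is at least the square, with equality on labelings.

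The resulting function $f$ is simple, is at most $Q_B$, and agrees with $\Phi$ on labelings. Let $\mathcal F_B$ be the set of all these functions. Since $\log s=O(h)$,
$$|\mathcal F_B|\le L^{2h+3}\big(PL\,(8sL^6+1)\big)^{2s}=2^{O(h^5/\gamma)}.$$

*Step 2: choice of the weight.* Fix a labeling $x$. For $z\in[L-1]$ let
$$a(z)=\frac m{L^2}+\#\{u\in U_B:x_u>z\},\qquad b(z)=\frac m{L^2}+\#\{v\in V_B:x_v\le z\}.$$
An item counted in $a(z)$ and an item counted in $b(z)$ always form a pair counted by $\operatorname{inv}_B(x)$. Hence
$$a(z)\,b(z)\le S:=\operatorname{inv}_B(x)+2m^2/L^2 .$$
The function $\sqrt{b/a}$ is nondecreasing, with values in $[1/(2L),2L]$. Rounding it down to a power of two gives a weight $w$ such that
$$w(z)\le\frac{\sqrt S}{a(z)},\qquad\frac1{w(z)}\le\frac{2\sqrt S}{b(z)} .$$

Order $U_B$ by decreasing label, and let $u$ be its $i$-th item. If $x_u\in J^+$, then $z=\max J^-$ is smaller than $x_u$, so $a(z)\ge m/L^2+i$. There are at most $h$ such intervals $J$, and $\|\psi_u\|^2=h$. It follows that
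$$\|\xi_{u,x_u}\|\le\frac{h\sqrt S}{m/L^2+i}.$$
The same argument applies to $V_B$ ordered by increasing label, with an extra factor 2. Since $\sum_{i=1}^m(m/L^2+i)^{-1}\le\ln(1+L^2)\le2h$, we obtain
$$\sum_{u\in U_B}\|\xi_{u,x_u}\|\le4h^2\sqrt S,\qquad\sum_{v\in V_B}\|\xi_{v,x_v}\|\le4h^2\sqrt S.\tag{9}$$
These bounds are governed by the number of inversions across the cut, which can be much smaller than $|U_B||V_B|$.

*Step 3: choice of the guesses.* Keep this weight and draw a random pool. Let $X'$ be $\omega$ times the sum of the vectors $\xi_{u,x_u}$ over the entries of the pool that lie in $U_B$. Let $T'$ be $\omega$ times the sum of their norms. By (8) with $Z=2L^2$, and by (9),
$$\mathbb E\|X'-X(x)\|^2\le16m^2/L^2,\qquad\mathbb E\,T'^2\le16h^4S+16m^2/L^2 .$$

Lemma 2 approximates $X'$, with squared error at most $T'^2/s$, by a combination of $s$ of these vectors. (If $T'=0$, take the zero vector.) The coefficients are at most $2LT'\le8mL^3$. Rounding them down to multiples of $m/(sL^3)$ moves the combination by at most $2m/L$. This produces a guess $\hat X$ with
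$$\mathbb E\|X(x)-\hat X\|^2=O\big(h^4S/s+m^2/L^2\big).$$
The same holds for $Y(x)$. By (3),
$$\mathbb E\Big[Q_B(x)-\max_{f\in\mathcal F_B}f(x)\Big]=O\big(h^4S/s+m^2/L^2\big).$$
For $C_0$ large enough, this is at most $\gamma\operatorname{inv}_B(x)+O(m^2/L^2)$. Sum over the $L-1$ intervals $B$, and take a pool for which the sum is at most its expectation. ∎

### 5.4. Combining the cuts

Enumerating one function for each cut would cost $\Gamma^{L-1}$, which is far too much. We convexify after each cut instead, so that only the $h$ choices along a branch of $\mathcal T$ are multiplied together. The construction is related to the rounding of linear programs along a tree (see for instance Gupta et al., 2013).

We use the following theorem of Balas (1998). Let nonempty polytopes be given as images of bounded sets $\{z:M_iz\le b_i\}$ under linear maps $\Pi_i$. Then the convex hull of their union is the set of points $\sum_i\Pi_iz_i$ such that $M_iz_i\le\mu_ib_i$ for all $i$, for some probability vector $\mu$.

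**Lemma 5.** *Given a system of size $\Gamma$, one can compute deterministically, in time $(2\Gamma)^{O(h)}(mN)^{O(1)}$, a labeling $x'$ such that*
$$Q(x')\ge\max_{x\in[L]^m}\sum_{B\in\mathcal T}\max_{f\in\mathcal F_B}f(x).$$

*Proof.* For each simple function $f$, introduce one bounded variable for each of its maxima. This gives a polytope $\mathcal E_f$ of pairs $(y,t)$, with a bounded extended description of polynomial size, such that $\max\{t:(y,t)\in\mathcal E_f\}=f(y)$.

For each dyadic interval $B$ we define a polytope $\mathcal P_B$. Its points are pairs $(y,t)$, where $y$ is a fractional labeling of the items with $\bar\sigma(u)\in B$. If $B$ is a singleton, $\mathcal P_B$ consists of all pairs $(y,0)$. Otherwise, $\mathcal P_B$ is the convex hull of the union over $f\in\mathcal F_B$ of the sets
$$\Big\{\big((y^-,y^+),\,t^-+t^++t\big)\ :\ (y^\pm,t^\pm)\in\mathcal P_{B^\pm},\ \big((y^-,y^+),t\big)\in\mathcal E_f\Big\}.\tag{10}$$

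By Balas's theorem, each level multiplies the size of the description by $O(\Gamma)$, after adding a polynomial term. We can therefore maximize $t$ over $\mathcal P_{[L]}$ by linear programming in the stated time. Let $t^*$ be the optimum. For every labeling $x$, induction shows that $\big(x,\sum_B\max_{f\in\mathcal F_B}f(x)\big)\in\mathcal P_{[L]}$. So $t^*$ is at least the right-hand side in the lemma.

We claim that for every $(y,t)\in\mathcal P_B$ there is a random labeling $x$ with marginals $y$ such that
$$\mathbb E\sum_{B'\in\mathcal T,\ B'\subseteq B}Q_{B'}(x)\ge t .$$
For a singleton, draw the labels independently. For a point of (10), draw the two halves *independently* from the distributions given by induction. Each term of $Q_B$ involves one item from each half, so
$$\mathbb EQ_B(x)=Q_B(y^-,y^+)\ge f(y^-,y^+).$$
For a convex combination of such points, take the corresponding mixture. This proves the claim.

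An optimal solution of the linear program lists all the mixture weights and marginals used in this induction. It thus describes a random labeling with $\mathbb EQ\ge t^*$, as an explicit tree of mixtures and products. If some of the random choices in this tree are fixed, $\mathbb EQ$ can be computed from the leaves upward, by keeping at each node the marginals and the expected value. Fix the choices one at a time without decreasing $\mathbb EQ$. This yields a labeling $x'$ with $Q(x')\ge t^*$. ∎

*Proof of Proposition 2.* Apply Lemma 5 to every system of Lemma 4. Keep the labeling $x'$ with the largest value of $Q$, and return $\pi_{x'}$. For any $\tau$, Lemma 4 with $x=\bar\tau$ and the inequalities (7) give
$$G(\pi_{x'})\ge G(\tau)-\gamma\,d(\sigma,\tau)-C_1m^2/L,$$
where $C_1\ge1$ is an absolute constant. Take for $L$ the smallest power of two that is at least $C_1/\eta$. Then $L\ge1/\gamma$ and $h=O(\log(1/\eta))$. The running time is $2^{O(h^6/\gamma)}(mN)^{O(1)}$. ∎

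### 5.5. End of the proof

*Proof of Theorem 1.* Start from any ranking. In each round, try all moves of a single item, and apply Proposition 2 to each of the $O(n^2)$ windows, with the parameters $\gamma,\eta$ of Lemma 3. If one of the resulting rankings has positive gain, adopt it and start a new round. Otherwise stop.

The total cost $Nc(\sigma)$ is an integer between $0$ and $N\binom n2$, so there are at most $Nn^2$ rounds. This gives the running time (4).

Suppose that the final ranking were not an $\varepsilon$-consensus. In the first case of Lemma 3, a single move would have positive gain. In the second, Proposition 2 would return a ranking of positive gain on some window. Either way the algorithm would not have stopped. ∎

## 6. Tightness of the running time

We use two known results. First, ETH implies that 3-SAT with $m_0$ clauses cannot be decided in time $2^{o(m_0)}$ (Impagliazzo et al., 2001).

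The second is the quasi-linear PCP theorem (Dinur, 2007; Ben-Sasson & Sudan, 2008), followed by the degree reduction of Papadimitriou & Yannakakis (1991). There are constants $a_0,\beta>0$ and a polynomial-time map from such instances to 3-CNF formulas with $m=O(m_0\log^{a_0}m_0)$ clauses, in which each variable occurs a bounded number of times. Satisfiable instances are mapped to satisfiable formulas. For the other instances, no assignment satisfies more than $(1-\beta)m$ clauses.

*Proof of Theorem 3.* Consider such a formula, with $m$ large.

*Step 1: a graph.* Let $H$ have one vertex for each occurrence of a literal. Join two occurrences if they lie in the same clause or contradict each other. The graph $H$ has bounded degree, and its independence number is the maximum number of simultaneously satisfiable clauses. Let $V$ be its vertex set.

Form $H'$ by adding an independent set $I$ of size $\lceil(1-\beta)m\rceil$, joined to all of $V$. Every independent set of $H'$ lies in $V$ or in $I$. If the formula is unsatisfiable, $V$ is therefore a minimum vertex cover of $H'$. If it is satisfiable, some cover is smaller than $V$ by at least $\beta m/2$.

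*Step 2: a digraph.* Following Karp (1972), create two items $v^0,v^1$ and an arc $v^0\to v^1$ for each vertex $v$ of $H'$. Add arcs $u^1\to v^0$ and $v^1\to u^0$ for each edge $uv$. There are $n=\Theta(m)$ items.

The minimum number of backward arcs of a ranking equals the minimum size of a vertex cover of $H'$. Indeed, every cycle through an arc $u^1\to v^0$ also uses $v^0\to v^1$. So a minimum feedback arc set can be taken among the arcs $v^0\to v^1$, and a set of such arcs meets all cycles exactly when it corresponds to a cover.

Let $\sigma$ list the blocks $V^1,I^0,I^1,V^0$ in this order. It has exactly $|V|$ backward arcs.

*Step 3: a dataset.* We use the cancellation argument of McGarvey (1953). Consider vertex-disjoint complete bipartite digraphs $S_i\to S'_i$. Take the ranking $S_1S'_1S_2S'_2\cdots$, followed by the remaining items. Take also its reverse, modified so that each block $S_i$ again precedes $S'_i$. Together, these two rankings give margin 2 to the arcs and margin 0 to all other pairs.

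Our digraph is a union of a bounded number of matchings and two complete bipartite digraphs. It is thus realized, with margin 2 on every arc, by a dataset $\mathcal D^0$ of $O(1)$ rankings. The total cost of a ranking in $\mathcal D^0$ is a constant plus twice its number of backward arcs. Hence $\sigma$ is optimal for $\mathcal D^0$ in the unsatisfiable case. In the satisfiable case, its total cost exceeds the optimum by at least $\beta m$.

Let $\mathcal D_N$ consist of $r=\lceil n^2/(\beta m)\rceil$ copies of $\mathcal D^0$ and one copy of $\sigma$. Then $N=O(m)$. Put $\varepsilon=1/(2N)$.

*Step 4: the two cases.* If the formula is unsatisfiable, then $c(\tau)-c(\sigma)\ge d(\sigma,\tau)/N$ for all $\tau$. So $\mathcal K_\varepsilon=\{\sigma\}$. Task 3 returns 0, and tasks 1 and 2 cannot return a ranking cheaper than $\sigma$.

If the formula is satisfiable, then
$$N\big(c(\sigma)-\min c\big)\ge r\beta m-\binom n2\ge n^2/2 .$$
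So $\sigma\notin\mathcal K_0$, and task 3 returns a positive integer. Tasks 1 and 2 return a ranking of cost at most $\min c+\varepsilon\binom n2$, which is smaller than $c(\sigma)$.

Each task therefore decides satisfiability with $1/\varepsilon=O(m_0\log^{a_0}m_0)$. For $a=a_0+1$, the running time in the statement would be $2^{o(m_0)}$. ∎

## 7. Extension to pairwise comparisons

Jiao et al. (2016) suggest two ways to handle incomplete data. The first replaces a partial order by the average of its linear extensions. For a ranking with ties, such as a top-$k$ list, this average has the same embedding as the average of two opposite tie-breakings. Theorems 1 and 2 then apply directly.

The second leads to an arbitrary antisymmetric matrix $A$ with entries in $[-1,1]$. We give it the cost $c(\sigma)=\sum_{\sigma(u)<\sigma(v)}(1+A_{vu})/2$. Minimizing this cost is the feedback arc set problem in tournaments whose opposite weights sum to 1. Lemma 1 is no longer available, but the rest of the argument is.

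**Theorem 4.** *For any rational antisymmetric matrix with entries in $[-1,1]$ and any $\varepsilon\in(0,1]$, one can compute deterministically an $\varepsilon$-consensus, and a ranking of cost at most $(1+\varepsilon)\min c$, in time $2^{O(\varepsilon^{-2}\log^4(2/\varepsilon))}$ times a polynomial in the input size.*

*Proof.* Equation (1) and the inequality $d(\sigma,\tau)\le c(\sigma)+c(\tau)$ still hold, so it suffices to find an $\varepsilon$-consensus. Assume that $1/\varepsilon$ is an integer, round the entries toward zero to multiples of $\varepsilon/2$, and look for an $\varepsilon/2$-consensus of the rounded matrix. The local search then has $O(n^2/\varepsilon)$ rounds.

Take $\bar A=A$ in Section 5.2. Lemmas 3 and 5 and the inequalities (7) are unchanged. It remains to prove Lemma 4 with $\Gamma=2^{O(h^3/\gamma^2)}$.

Fix $B$. For $v\in V_B$ and $j\in[L]$, let
$$F_{v,j}(y)=\sum_{u\in U_B}A_{vu}\sum_{i>j}y_u(i),$$
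so that $Q_B(y)=\sum_{v,j}y_v(j)F_{v,j}(y)$. Given estimates $\hat F_{v,j}$ and tolerances $t_j\ge0$, define
$$f(y)=\sum_{v,j}\Big(y_v(j)\big(\hat F_{v,j}-t_j\big)-\big(\hat F_{v,j}-t_j-F_{v,j}(y)\big)_+\Big).$$
This function is simple and at most $Q_B$. At a labeling $x$,
$$Q_B(x)-f(x)\le2\sum_vt_{x_v}+2\sum_{v,j}\big(|\hat F_{v,j}-F_{v,j}(x)|-t_j\big)_+ .\tag{11}$$

Fix $x$ and draw a random pool. Sort its entries in $U_B$ by decreasing label. Split them into $O(h)$ consecutive groups of sizes $1,2,4,\dots$, the last one possibly shorter. From each group $g$, draw $s=\lceil32h/\gamma^2\rceil$ entries uniformly with replacement. Each drawn entry $u$ contributes $(\omega|g|/s)\,A_{vu}\,\mathbb I\{x_u>j\}$ to $\hat F_{v,j}$.

Let $n_j$ be the number of sorted entries with label above $j$. Let $t_j$ be $\gamma\omega$ times $n_j$ rounded up to a power of two, with $t_j=0$ if $n_j=0$.

The groups that contribute to $\hat F_{v,j}$ have total size at most $2n_j$. Given the pool, Hoeffding's inequality shows that $\hat F_{v,j}$ deviates from its mean by more than $t_j$ with probability at most $2e^{-\gamma^2s/8}\le L^{-3}$. This deviation never exceeds $6m$. By (8), the conditional mean differs from $F_{v,j}(x)$ by at most $2m/L^3$ in expectation. Also by (8), $\mathbb E\sum_vt_{x_v}\le2\gamma\operatorname{inv}_B(x)$. The right-hand side of (11) therefore has expectation at most
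$$4\gamma\operatorname{inv}_B(x)+16m^2/L^2 .$$

Given the pool, $f$ is determined by the $O(hs)$ drawn entries, their labels, and the monotone sequence $(t_j)$, which has $O(h)$ possible values. Let $\mathcal F_B$ contain the functions given by all $2^{O(h^3/\gamma^2)}$ possibilities. Summing over $B$ and replacing $\gamma$ by $\gamma/4$ gives the required version of Lemma 4. ∎

## 8. Conclusion and discussion

For any dataset of full rankings, the distance from a ranking to the Kemeny consensuses can be bounded in time $2^{\tilde O(1/\varepsilon)}\mathrm{poly}(n,N)$, by a quantity that is nearly attained after a perturbation of weight $\varepsilon$. The same time suffices to approximate the Kemeny cost within a factor $1+\varepsilon$. Under ETH, the exponent is optimal for both tasks up to logarithmic factors.

The constants and logarithmic factors in our algorithm are large. It determines the complexity of the problem, but it does not replace the angle bound as a practical tool.

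Two questions remain open. For arbitrary pairwise comparisons, our upper and lower bounds leave the exponent between about $\varepsilon^{-1}$ and $\varepsilon^{-2}$. In addition, the datasets of Section 6 contain many pairs that are almost tied. This cannot happen with a fixed odd number of rankings, and a smaller exponent may be possible in that case.
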